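# The Sample Complexity of a CP Spectrum: Sharp Generalization Bounds for Convolutional Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Sun, Su, Suzuki and Huang (2020) bound the error of a pruned convolutional network by the number of parameters left in its CP decomposition. We replace this count by a smaller, explicit function of the CP spectrum. The new bound applies to the unpruned network and has rate $1/m$ when the empirical margin loss vanishes. It is independent of the image size and of the number of CP components. The complexity of a layer splits into a filter term, at most linear in the inverse margin, and a channel term, at most quadratic in it. For two-layer networks we prove a matching lower bound for every spectrum, width and kernel size, which determines the sample complexity up to logarithmic factors. We also find the optimal operator-norm error for compressing a CP layer to a given number of components.

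## 1 Introduction

Convolutional networks often generalize from far fewer examples than they have weights. Arora et al. (2018) explain this through compression: a network that can be imitated by a small model should need only as much data as that model does. Li et al. (2020) made the small model concrete by writing each kernel as a sum of rank-one tensors.

**Definition 1.1 (CP layer).** Consider a kernel with $s$ input channels, $o$ output channels and filters of $K=k_xk_y$ entries. A *CP form* of it is an expression
$$\mathcal M=\sum_{r=1}^R\mu_r\,a_r\otimes b_r\otimes C_r,\qquad \mu_1\ge\dots\ge\mu_R\ge0,$$
where $a_r\in\mathbb R^s$ and $b_r\in\mathbb R^o$ are unit vectors, and convolution with the filter $C_r$ has operator norm one. We call $\mu$ the *CP spectrum*, its entries the *amplitudes*, and $\xi_j=\sum_{r>j}\mu_r$ its *tail*.

*Remark.* Every kernel has a CP form, and our results hold for any choice of it.

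Let $\Gamma$ be the factor by which the network amplifies an error in a layer, relative to the margin. Li et al. keep $j$ components of the layer, where $\Gamma\xi_j\lesssim1$, and charge $j(s+o+K+1)$ parameters. Their main theorem bounds the error of the pruned network by the empirical margin loss plus $\tilde O(\sqrt{\text{total charge}/m})$, for $m$ training examples.

This argument loses in three places. It discards the tail, although the tail can be summarized cheaply. It charges a weak component as much as a strong one. Its conclusion also concerns a different network from the one that was trained. We show that the correct charge is
$$\boxed{\;\mathcal C(\mu,\Gamma)=K\sum_{r}\min\{1,\Gamma\mu_r\}\;+\;\min_{j\ge0}\Big\{j(s+o)+\frac{K}{K+j}\,\Gamma^2\xi_j^2\Big\}.\;}\tag{1}$$

**Summary of Contributions**

1. **A stronger generalization bound.** Theorem 4.5 bounds the error of the original network, at any depth, through (1). It implies the main theorem of Li et al. For a flat spectrum of total amplitude one, the charge falls from order $R(s+o+K)$ to at most $K\Gamma+\Gamma^2$.
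2. **Optimality for each spectrum.** Theorem 4.8 shows that two-layer networks attain (1) up to one logarithm, even when the number of components exceeds the width.
3. **Optimal compression.** With $O(j)$ components, the pruning error $\xi_j$ can be lowered to $\xi_j\min\{j^{-1/2},\sqrt K/j\}$, and no further (Theorem 4.1).

## 2 Related Works

**Compression and generalization.** Suzuki et al. (2020) and Hsu et al. (2021) transfer guarantees from a compressed or distilled model to the original one. Wei and Ma (2019) and Nagarajan and Kolter (2019) prove bounds for the original network that use activation norms measured on the training set. Our bound shares both features. Its new content is the complexity (1).

**Bounds for convolutional and tensor models.** Long and Sedghi (2020) count the parameters of a convolutional network. Khavari and Rabusseau (2021) and Huang et al. (2021) analyze linear tensor models of exactly low rank. Ledent et al. (2025) treat approximate low rank through Schatten quasi-norms of the kernel unfolded into an $o\times sK$ matrix, and their complexity grows polynomially in $o+sK$. Their hypothesis is weaker than a decaying CP spectrum, so neither result contains the other. We know of no earlier bound for nonlinear networks that is sharp in terms of the CP spectrum.

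**Comparison with size-independent bounds.** Daniely and Granot (2024) obtain a nearly width-free bound for two-layer fully connected networks. Shamir (2026) obtains one for deep fully connected networks, in terms of Frobenius norms of adjacent layers and the fourth power of the inverse accuracy. His dependence on depth is better than ours. However, the Frobenius norm of a convolution matrix grows with the image, and these bounds do not distinguish spectra of equal norm. Our bound uses weight sharing and the whole spectrum, and it is at most quadratic in the inverse margin.

**Techniques taken from earlier work.** Describing a network by a short random code is the method of Daniely and Granot (2019). The multilevel estimator that removes the bias of ReLU follows Daniely and Granot (2024); see also Rhee and Glynn (2015). Shamir (2026) samples hidden units according to the next layer, as we do. Our test for large activations is a form of precision sampling (Andoni et al., 2011). The compression algorithm uses Maurey's lemma (Pisier, 1981), the energy decrement of Frieze and Kannan (1999), and a sparsification theorem of Cohen et al. (2016).

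## 3 Notations and Preliminaries

We write $\|\cdot\|$ for the Euclidean (Frobenius) norm of any array and $\|\cdot\|_{\rm op}$ for operator norms. The letter $c$ and the symbols $\lesssim$ and $O(\cdot)$ refer to positive absolute constants.

**Convolutions.** Images have $H\times W$ pixels, with $H\ge k_x$ and $W\ge k_y$. Convolution is circular, as in the Fourier analysis of Li et al. A kernel acts on an image with channels $X_u$ by $\mathcal M(X)_v=\sum_u\mathcal M_{uv}*X_u$. A tilde denotes the unnormalized spatial Fourier transform. Thus $\tilde{\mathcal M}(\omega)$ is an $o\times s$ matrix, and $\|\mathcal M\|_{\rm op}=\max_\omega\|\tilde{\mathcal M}(\omega)\|_{\rm op}$. For a single filter,
$$\|C\|\le\|C\|_{\rm op}\le\sqrt K\,\|C\|.\tag{2}$$

**Networks.** An $n$-layer network $\mathbb M$ computes $X^{(1)}=X$ and $X^{(k+1)}=\phi(\mathcal M^{(k)}(X^{(k)}))$, where $\phi$ is ReLU. Layer $k$ has sizes $s_k,o_k,K_k$ and spectrum $\mu^{(k)}$. The score of a label $y\in\mathcal Y$ is $\mathbb M(X)[y]=\langle w_y,X^{(n+1)}\rangle$, for fixed arrays with $\|w_y\|\le1$. This covers reading off coordinates, as Li et al. do, and normalized average pooling.

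**Margin loss.** The margin of $(X,y)$ is $\mathbb M(X)[y]-\max_{y'\ne y}\mathbb M(X)[y']$. We write $L_\gamma(\mathbb M)$ for the probability that the margin is at most $\gamma$ under the data distribution $\mathcal D$. We write $\hat L_\gamma(\mathbb M)$ for the corresponding frequency in a sample $S$ of $m$ independent examples.

A CP form is *dominated by* $\mu$ if its $r$th amplitude is at most $\mu_r$ for every $r$. Spectra are padded with zeros when needed.

## 4 CNNs with CP Layers: Compressibility and Generalization

We first improve the compression step, then define the network properties that enter the bound, and finally state the guarantee and its converse. Complete proofs are in the supplementary material.

### 4.1 Compression of a CP Layer

For $j\ge1$, put $E_j=\xi_j\min\{j^{-1/2},\sqrt K/j\}$.

> **Algorithm 1: Recompression of a CP layer**
>
> 1. Keep the $j$ leading components.
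> 2. If $j\le K$, select $O(j)$ of the remaining channel pairs $a_r\otimes b_r$ by spectral sparsification. Refit their filters to the tail by least squares.
> 3. If $j>K$, replace the tail by $j$ sampled components. While the residual has operator norm above $E_j$, extract one more component at its worst frequency.

**Theorem 4.1 (Optimal compression).** Let $j\ge1$.

(a) Algorithm 1 returns a kernel $\hat{\mathcal M}$ of the same shape, with $O(j)$ components, such that $\|\mathcal M-\hat{\mathcal M}\|_{\rm op}\le E_j$.

(b) Let $s,o\ge4j$ and let images have size $k_x\times k_y$. For every spectrum $\mu$, some kernel with a CP form dominated by $\mu$ is at operator distance at least $\frac1{23}\xi_{4j}\min\{j^{-1/2},\sqrt K/j\}$ from all kernels with $j$ components.

### 4.2 Characterizing Complexity: Network Properties

**Definition 4.2 (layer norms).** Let $t_k=\sum_r\mu_r^{(k)}$, $\rho_k=\|\mathcal M^{(k)}\|_{\rm op}$ and $\Pi_k=\prod_{i=k}^n\rho_i$. Let $\beta_u$ be the operator norm of $\mathcal M^{(k)}$ restricted to input channel $u$. The *channel norm* of the layer is $F_k=(\sum_u\beta_u^2)^{1/2}$. Empty products equal one, and $F_{n+1}=1$.

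*Remark.* The number $t_k$ is the tensorization factor of Li et al., taken over all components. We have
$$\rho_k\le F_k\le t_k.\tag{3}$$
The first inequality is Cauchy–Schwarz. The second follows from $\beta_u\le\sum_r\mu_r|a_{ru}|$ and the triangle inequality.

**Definition 4.3 (sensitivity).** With $B_k=\max_{X\in S}\|X^{(k)}\|$, the sensitivity of layer $k$ at margin $\gamma$ is
$$\Gamma_k=nB_kF_{k+1}\Pi_{k+2}/\gamma .$$

*Remark.* The measured norm $B_k$ takes over the role of the layer cushions. Operator norms and one channel norm replace the product of tensorization factors.

**Definition 4.4 (CP complexity).** The complexity of layer $k$ is $\mathcal C_k=\mathcal C(\mu^{(k)},\Gamma_k)$, computed from (1) with the sizes of that layer.

*Remark.* The function $\mathcal C$ is nondecreasing in $\mu$ and $\Gamma$. Moreover,
$$\mathcal C(\mu,\Gamma)\le\min\{R(s+o+K),\;K\Gamma t+\Gamma^2t^2\},\qquad \mathcal C(\mu,x\Gamma)\le x^2\,\mathcal C(\mu,\Gamma)\quad(x\ge1).\tag{4}$$
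The first bound takes $j=R$ and $j=0$ in (1).

### 4.3 Generalization Guarantee of CNNs

**Theorem 4.5 (Main Theorem).** Fix an architecture, a distribution $\mathcal D$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over $S$, the following holds simultaneously for all networks $\mathbb M$, all CP forms of their kernels, and all $\gamma>0$ with $\hat L_\gamma(\mathbb M)<1$:
$$L_0(\mathbb M)\le\hat L_\gamma(\mathbb M)+\sqrt{2\hat L_\gamma(\mathbb M)\,\Delta}+3\Delta,\qquad \Delta=\frac{c\,\ell^5\ell'\sum_{k=1}^n\mathcal C_k+\ln(1/\delta)}{m}.$$
Here $\ell=\ln\big(2mn|\mathcal Y|\max_ks_ko_kK_k\big)$ and $\ell'=\ell+\ln\big(2+|\ln B_1|+\max_k\Gamma_kt_k\big)$.

*Remark.* The single factor $\ell'$ can grow linearly with depth. A factor of the same kind is hidden in the $\tilde O$ of Li et al.

**Analysis of the bound.** Let $\zeta_k\ge0$ satisfy $\zeta_k\|X^{(k)}\|\le\|X^{(k+1)}\|$ on $S$; this is the inequality that a layer cushion provides. In our normalization, the proof of Li et al. requires ranks $\hat R_k$ with
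$$\xi^{(k)}_{\hat R_k}\prod_{i>k}\big(t_i-\xi^{(i)}_{\hat R_i}\big)\le\frac{\gamma}{2nB_{n+1}}\prod_{i\ge k}\zeta_i\qquad\text{for all }k.\tag{5}$$

**Proposition 4.6.** If $\gamma\le B_{n+1}$ and (5) holds, then $\Gamma_k\xi^{(k)}_{\hat R_k}\le1$ and $\mathcal C_k\le(\hat R_k+1)(s_k+o_k+K_k)$.

Thus the complexity of the unpruned network is never more than twice their parameter count. Rule (5) uses the definitions in their appendix. Their main text takes the maximum over frequencies outside the sum over components. Theorem 4.5 implies that variant too, when applied to their pruned network $\hat{\mathbb M}$. Indeed, (4) bounds its complexity by its size. Its output vectors are within $\gamma/2$ of the original ones on $S$, so its margins are within $\gamma/\sqrt2$, and $\hat L_{\gamma/4}(\hat{\mathbb M})\le\hat L_\gamma(\mathbb M)$.

When a small network is wanted for its own sake, Algorithm 1 supplies one.

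**Corollary 4.7.** Suppose $\hat L_\gamma(\mathbb M)<1$. Run Algorithm 1 on each layer with the least $j_k\ge1$ such that $E^{(k)}_{j_k}\le\gamma/(8nB_k\Pi_{k+1})$. With high probability, the resulting network satisfies
$$L_0(\hat{\mathbb M})\le\hat L_\gamma(\mathbb M)+\tilde O\Big(\sqrt{\textstyle\sum_kj_k(s_k+o_k+K_k)/m}\Big).$$

**Proof sketch of Theorem 4.5.** Maurey's lemma splits each kernel into a short CP form and a remainder of small Frobenius norm. We store the filters of the short form accurately. Its channel vectors are rounded at random, with a precision that depends on the amplitude, and the remainder is rounded coarsely. Treating filters and channel vectors differently produces the two terms of (1).

The rounding noise can be large in norm. However, it is independent across output channels, and a multilevel estimator keeps it almost unbiased through ReLU. The next layer therefore feels it only through its channel norm. An additional randomized test detects inputs whose activations are much larger than those seen in training. A union bound over the resulting codes finishes the proof.

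### 4.4 Optimality of the Guarantee

Fix $d\ge4$, a filter shape $k_x\times k_y$, and any spectrum $\mu$ with total $t>0$ and length $R\le d\min\{d,K\}$. This is the full range of lengths that Li et al. consider for $s=o=d$.

Let $\mathcal F(\mu)$ be the following class of two-layer networks on $k_x\times k_y$ images of norm at most one. The first kernel has $s=o=d$ and a CP form dominated by $\mu$. The second is a $1\times1$ kernel with one component of amplitude at most one and two output channels. The two scores are the pixel sums of these channels, divided by $\sqrt K$.

**Theorem 4.8 (Matching lower bound).** Let $0<\gamma\le c\,t/\sqrt{\ln(dK)}$. There is a set of
$$N\ge c\,\frac{\mathcal C(\mu,1/\gamma)}{\ln(dK)}$$
inputs on which $\mathcal F(\mu)$ realizes every labeling with margin above $\gamma$. Consequently, for every $m$ there is a distribution such that, with probability at least $1/2$, some $\mathbb M\in\mathcal F(\mu)$ has
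$$\hat L_\gamma(\mathbb M)=0\qquad\text{and}\qquad L_0(\mathbb M)\ge\min\Big\{\frac12,\frac{N-1}{8m}\Big\}.$$

*Remark.* In this class $\Gamma_1\le2/\gamma$ and $\Gamma_2\le2t/\gamma$. By (4), $\mathcal C_2\le\min\{d+3,\,6t^2/\gamma^2\}$, while $\mathcal C(\mu,1/\gamma)\ge\min\{2d,t^2/\gamma^2\}$. Hence $\mathcal C_1+\mathcal C_2\lesssim\mathcal C(\mu,1/\gamma)$, and Theorems 4.5 and 4.8 agree up to logarithms.

## 5 Evaluation of the Bounds

The table lists the order of the charge for one layer with $s=o=d\ge K$, $\Gamma\ge2$ and large $R$. We use the same $\Gamma$ for all three methods, as is appropriate when the later layers have one component each.

| Method | Flat spectrum $\mu_r=1/R$ | Decaying spectrum $\mu_r=r^{-2}$ |
|---|---|---|
| Pruning (Li et al.) | $dR$ | $d\,\Gamma$ |
| Corollary 4.7 | $d\min\{\Gamma^2,\sqrt K\,\Gamma\}$ | $d\min\{\Gamma^{2/3},K^{1/4}\Gamma^{1/2}\}$ |
| Theorem 4.5 | $K\Gamma+\min\{\Gamma^2,\sqrt{dK}\,\Gamma\}$ | $K\Gamma^{1/2}+\min\{\Gamma^2,(d\Gamma)^{2/3},d^{3/4}K^{1/4}\Gamma^{1/2}\}$ |

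**Decay is not necessary.** A flat spectrum cannot be pruned substantially, yet its complexity is bounded independently of $R$ and $d$.

**Better compression is not sufficient.** The second row already uses the optimal compression rate. For the flat spectrum with $K=d=\Gamma^2$, it gives $d^2$, while the third row gives $d^{3/2}$.

## 6 Conclusion and Discussion

Formula (1) bounds the statistical cost of a CP layer at every depth, and it is exact up to logarithms at depth two. We have not shown that the factor $n$ or the product of operator norms in $\Gamma_k$ is optimal for deep networks. The constants and logarithmic powers are large, and we make no claim of numerically non-vacuous bounds. Finding the analogue of (1) for Tucker and tensor-train layers remains open.

# Supplementary Material

Appendix A collects common tools. Appendix B proves the compression results and Proposition 4.6. Appendix C proves the main theorem, and Appendix D proves the lower bound.

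## A Common Definitions and Propositions

We write (1) as $\mathcal C=K\Phi+\Psi$, where $\Phi=\sum_r\min\{1,\Gamma\mu_r\}$ and $\Psi$ is the minimum over $j$.

**Lemma A.1 (Maurey).** For every $J\ge1$, after relabeling and repeating components,
$$\mathcal M=\sum_{r\le2J}\nu_r\,a_r\otimes b_r\otimes C_r+\mathcal E,\qquad\|\mathcal E\|\le\xi_J/\sqrt J,$$
where $\nu_r=\mu_r$ for $r\le J$ and $\nu_r=\xi_J/J$ for $r>J$.

*Proof.* Assume $\xi_J>0$. Draw $J$ independent indices $r>J$ with probabilities $\mu_r/\xi_J$, and give each drawn component amplitude $\xi_J/J$. The expectation of their sum is the tail of the CP form. By (2), $\|a_r\otimes b_r\otimes C_r\|\le1$, so the mean squared error is at most $\xi_J^2/J$. Some outcome does at least this well. ∎

Say that $\mu$ *supplies* $(J,\alpha)$ if there are $J$ disjoint sets of indices, each of total amplitude at least $\alpha$. Then every kernel with at most $J$ components of amplitude at most $\alpha$ has a CP form dominated by $\mu$: spread each component over one of the sets.

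**Lemma A.2.** The spectrum $\mu$ supplies $(\lfloor\Phi/2\rfloor,1/\Gamma)$, and it supplies $(J,\xi_J/(2J))$ for every $J\ge1$.

*Proof.* Group the numbers $\min\{1,\Gamma\mu_r\}$ greedily, closing a group when its sum reaches one. Each group has sum below two, which gives the first claim. For the second, put $\alpha=\xi_J/(2J)$. If $\mu_J\ge\alpha$, take $J$ singletons. Otherwise all entries of the tail are below $\alpha$, and the same grouping applies to the tail. ∎

**Waves.** For images of size $k_x\times k_y$, choose one frequency from each pair $\{\omega,-\omega\}$. At least $\lceil K/2\rceil$ frequencies are chosen, and at least $(K-1)/2$ of them are nonzero. Put
$$\psi_\omega(p)=K^{-1/2}\cos(\omega\cdot p),\qquad\langle f\rangle=K^{-1/2}\sum_pf(p).$$
Then $\|\psi_\omega\|\le1$, $\langle\psi_0\rangle=1$, and $\langle\psi_\omega\rangle=0$ for $\omega\ne0$. Since $|\cos|\ge\cos^2$, we also have $\langle|\psi_\omega|\rangle\ge1/2$.

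For real numbers $x_\omega$ indexed by chosen frequencies, let $C[x]$ be the real filter whose Fourier transform is $x_\omega$ at $\pm\omega$ and zero elsewhere. Then $C[x]*\psi_\omega=x_\omega\psi_\omega$ and $\|C[x]\|_{\rm op}=\max_\omega|x_\omega|$.

## B Compression of Convolutional Neural Networks

We use one external result.

**Lemma B.1 (Cohen et al., 2016, Section 4).** If a matrix $Q$ satisfies $\|Q\|_{\rm op}\le1$ and $\|Q\|^2\le j$, where $j\ge1$, there is a diagonal matrix $D$ with $O(j)$ nonzero entries such that $\|Q^\top D^2Q-Q^\top Q\|_{\rm op}\le1/2$.

*Proof (of Theorem 4.1(a)).* We may assume $\xi_j>0$.

**Case $j\le K$.** For $r>j$, let $z_r=a_r\otimes b_r\in\mathbb R^{so}$. Put $\Sigma=\sum_{r>j}\mu_rz_rz_r^\top$ and $\tau=\xi_j/j$. Let $Q$ have rows $\sqrt{\mu_r}\,(\Sigma+\tau I)^{-1/2}z_r$. Then $\|Q\|_{\rm op}\le1$ and $\|Q\|^2\le\operatorname{tr}\Sigma/\tau=j$.

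Lemma B.1 gives a combination $\Sigma'$ of $O(j)$ matrices $z_rz_r^\top$ with $\Sigma-\Sigma'\preceq\frac12(\Sigma+\tau I)$, that is, $\Sigma\preceq2\Sigma'+\tau I$. Let $P$ project onto the span of the selected $z_r$. Then $(I-P)\Sigma(I-P)\preceq\tau I$.

Apply $P$ to every spatial slice of the tail. The result is a sum of the selected $z_r$, each tensored with a new filter. At frequency $\omega$, the error has Frobenius norm
$$\Big\|(I-P)\sum_{r>j}\mu_r\tilde C_r(\omega)z_r\Big\|\le\sqrt\tau\,\Big(\sum_{r>j}\mu_r|\tilde C_r(\omega)|^2\Big)^{1/2}\le\frac{\xi_j}{\sqrt j}=E_j.$$

**Case $j>K$.** Start from Lemma A.1 with $J=j$. Suppose $\|\mathcal E\|_{\rm op}>E_j$. Split the leading singular vectors of a maximizing $\tilde{\mathcal E}(\omega)$ into real and imaginary parts. The two parts of a unit vector have norms summing to at most $\sqrt2$. Hence some real unit vectors $a,b$ satisfy $|b^\top\tilde{\mathcal E}(\omega)a|>E_j/2$.

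By (2), the filter $C=\sum_{u,v}a_ub_v\mathcal E_{uv}$ has $\|C\|>E_j/(2\sqrt K)=\xi_j/(2j)$. Moving $a\otimes b\otimes C$ from $\mathcal E$ to the approximation lowers $\|\mathcal E\|^2$ by exactly $\|C\|^2$. Initially $\|\mathcal E\|^2\le\xi_j^2/j$, so this happens at most $4j$ times. ∎

*Proof (of Theorem 4.1(b)).* Take a power of two $J\in[2j,4j)$. Let $q$ be the largest power of two not exceeding $\min\{J,\lceil K/2\rceil\}$, and put $G=J/q$ and $\alpha=\xi_J/(2J)$. Let $\mathsf H$ be a $q\times q$ Hadamard matrix whose columns are indexed by $q$ chosen frequencies. By Lemma A.2, the kernel
$$\mathcal M=\alpha\sum_{g\le G,\;r\le q}e_{(g,r)}\otimes e_g\otimes C[\mathsf H_{r\cdot}]$$
has a CP form dominated by $\mu$.

Stack the first $G$ rows of the matrices $\tilde{\mathcal M}(\omega)$ over these $q$ frequencies. The stack has $J$ orthogonal rows of norm $\alpha\sqrt q$. For a kernel with $j$ components, the corresponding stack has rank at most $j\le J/2$, since its rows lie in the span of the input vectors.

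By the Eckart–Young theorem, the two stacks are at squared Frobenius distance at least $J\alpha^2q/2$. Some row of their difference therefore has norm at least $\alpha\sqrt{q/2}$, which bounds the operator distance from below. Finally, $\alpha\ge\xi_{4j}/(8j)$ and $q\ge\min\{j,K\}/4$. ∎

*Proof (of Corollary 4.7).* Some example has margin above $\gamma$, so $\gamma<2B_k\Pi_k$. The error in layer $k$ is thus at most $\rho_k/(4n)$, and $\|\hat{\mathcal M}^{(k)}\|_{\rm op}\le(1+\frac1{4n})\rho_k$. On $S$,
$$\|\hat X^{(k+1)}-X^{(k+1)}\|\le\|\hat{\mathcal M}^{(k)}\|_{\rm op}\|\hat X^{(k)}-X^{(k)}\|+E^{(k)}_{j_k}B_k.$$
The outputs therefore differ by at most $e^{1/4}\gamma/8\le\gamma/4$, and $\hat L_{\gamma/2}(\hat{\mathbb M})\le\hat L_\gamma(\mathbb M)$. Apply Theorem 4.5 and (4) to $\hat{\mathbb M}$. ∎

*Proof (of Proposition 4.6).* Write $x_i=\xi^{(i)}_{\hat R_i}$ and $\hat t_i=t_i-x_i$. Since $B_{n+1}>0$, we have $\zeta_i\le\rho_i\le t_i$. Telescoping and (5) give
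$$\prod_{i>k}t_i-\prod_{i>k}\hat t_i=\sum_{l>k}\Big(\prod_{k<i<l}t_i\Big)x_l\prod_{i>l}\hat t_i\le\frac12\prod_{i>k}t_i .$$
Using (3) and then (5) again,
$$\Gamma_kx_k\le\frac{2nB_k}{\gamma}\,x_k\prod_{i>k}\hat t_i\le\frac{B_k\prod_{i\ge k}\zeta_i}{B_{n+1}}\le1.$$
Hence $\Phi\le\hat R_k+1$ and $\Psi\le\hat R_k(s_k+o_k)+1$. The argument also applies if (5) holds for another ordering of the components, since sorting only decreases the tails. ∎

## C Complete Proof of the Main Theorem

### C.1 Normalization and Decomposition

We may assume $\sum_k\mathcal C_k\le m$, since otherwise the bound exceeds one. As $\hat L_\gamma<1$, we have $\gamma<2B_k\Pi_k$ for every $k$.

Rescale the input by a power of two so that $B_1\in(1/2,1]$. Rescale the kernels, and the margin along with them, so that $B_2=\dots=B_n=1$ and $\gamma=1$. By positive homogeneity, this changes neither the losses nor the products $\Gamma_k\mu_r^{(k)}$. Now $\Pi_k\ge1/2$ for all $k$. Also $t_k\ge1/2$, because $\rho_k\ge B_{k+1}/B_k\ge1$ for $k<n$ and $\rho_n=\Pi_n$.

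Replace $\Gamma_k$ by the integer $\lceil nF_{k+1}\Pi_{k+2}\rceil$. This multiplies $\Gamma_k$ by at most $4$ and $\mathcal C_k$ by at most $16$. From now on,
$$\Gamma_k\ge nF_{k+1}\Pi_{k+2}\ge n\Pi_{k+1},\qquad\Phi_k\ge\min\{1,\Gamma_kt_k\}\ge\tfrac12.\tag{6}$$
We omit the layer index when only one layer is involved.

**Lemma C.1.** There are an integer $1\le J\le2\Phi$, positive integers $N_r\le2+\Gamma t$, and a decomposition
$$\mathcal M=\sum_{r\le2J}a_r\otimes b_r\otimes P_r+\mathcal E$$
with unit vectors $a_r,b_r$, such that the filters $P_r$ have entries in $(2JK\Gamma)^{-1}\mathbb Z$, satisfy $\|P_r\|_{\rm op}\le t+1$, and
$$\sum_r\frac{\|P_r\|_{\rm op}^2}{N_r^2}\le\frac5{\Gamma^2},\qquad JK+\sum_r\min\{s+o,N_r^2\}+K\Gamma^2\|\mathcal E\|^2\lesssim\mathcal C.\tag{7}$$

*Proof.* Let $J_0=\lceil\Phi\rceil\le2\Phi$. At most $J_0$ indices have $\Gamma\mu_r\ge1$, so $\Gamma\xi_{J_0}\le\Phi$. Hence $K\Gamma^2\xi_{J_0}^2/J_0\le K\Phi$.

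Let $j$ attain the minimum $\Psi$. We apply Lemma A.1, choosing $J$ and marking components as follows.

- If $j\ge J_0$, take $J=J_0$ and mark all $2J$ components.
- If $K\le j<J_0$, take $J=j$ and mark all components. Here $K\Gamma^2\xi_j^2/j\le2\Psi$.
- If $j<\min\{K,J_0\}$, take $J=J_0$ and mark the first $j$ components. The others have total amplitude $\xi_j$, and $\Gamma^2\xi_j^2\le2\Psi$.

In every case at most $2j$ components are marked, and $JK+K\Gamma^2\xi_J^2/J\lesssim\mathcal C$.

Put $N_r=\lceil(1+\Gamma^2t\nu_r)^{1/2}\rceil$ for marked components and $N_r=\lceil(1+\Gamma^2\xi_j\nu_r)^{1/2}\rceil$ for the others. Each of the two groups contributes at most $\Gamma^{-2}$ to $\sum_r\nu_r^2/N_r^2$. In $\sum_r\min\{s+o,N_r^2\}$, the marked components contribute at most $2j(s+o)\le2\Psi$. Unmarked components occur only in the third case, where they contribute at most $4(2J+\Gamma^2\xi_j^2)\lesssim\mathcal C$.

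Obtain $P_r$ by rounding $\nu_rC_r$ to the stated grid, and absorb the differences into $\mathcal E$. Each filter moves by at most $1/(2J\Gamma)$ in operator norm, so
$$\sum_r\frac{\|P_r\|_{\rm op}^2}{N_r^2}\le\frac4{\Gamma^2}+\frac{4J}{(2J\Gamma)^2}\le\frac5{\Gamma^2}.$$
The norm $\|\mathcal E\|$ grows by at most $1/(\sqrt K\,\Gamma)$, so the second bound in (7) holds as well. ∎

### C.2 Random Encoding of One Layer

Fix the parameters
$$\varepsilon=10^{-3},\qquad A=100\,m\max_ks_ko_kK_k,\qquad L=\lceil\log_2A\rceil,\qquad\theta=\frac{\varepsilon^2}{1+3L}.$$
Let $T$ be the least odd integer exceeding $8\ln(100A(n+|\mathcal Y|))$. All of these depend only on $m$ and the architecture. By Hoeffding's inequality, if $T$ independent trials each fail with probability at most $1/4$, a majority fails with probability at most $e^{-T/8}$.

**Rounding.** For $x\ne0$, put $h=\min\{A,\max\{1,\lfloor1/|x|\rfloor\}\}$. Let the random integer $\operatorname{rd}(x)$ be one of the two multiples of $h$ adjacent to $x$, chosen so that its mean is $x$. Put $\operatorname{rd}(0)=0$. Then
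$$\operatorname{Var}\operatorname{rd}(x)\le1,\qquad\Pr[\operatorname{rd}(x)\ne0]\le2x^2+A^{-2},\qquad|\operatorname{rd}(x)|\le|x|+A.\tag{8}$$
For $|x|>1$ this is immediate. For $|x|\le1$, the second moment is $|x|h\le1$ and the probability of a nonzero value is $|x|/h$. Either $h\ge1/(2|x|)$ or $h=A\le1/|x|$, which gives the stated probability bound.

Write $[x]_\tau=\tau\operatorname{rd}(x/\tau)$. Arrays are rounded entrywise, and every rounding uses fresh randomness.

**Shared features.** Let $D$ be a random nonnegative diagonal matrix acting on the input channels, with $\mathbb ED^2=I$. Draw
$$\bar a_r=[Da_r]_{\theta/N_r},\qquad\text{and put}\qquad\chi_r=\big\lceil(1+\|Da_r\|^2)^{1/2}\big\rceil.$$
For an image $X$, define
$$z_r=P_r*\sum_u\bar a_{ru}X_u,\qquad Y_v=\sum_rb_{rv}z_r+\mathcal E(DX)_v,\qquad V=\theta^2\Big(\sum_r\frac{\|z_r\|^2}{N_r^2\chi_r^2}+\frac{\|X\|^2}{\Gamma^2}\Big).$$

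**Rows and passes.** A *row* for output channel $v$ with *gain* $g\ge0$ is the random linear map
$$X\mapsto\sum_r[g\,b_{rv}]_{\theta/(N_r\chi_r)}\,z_r+\sum_u[g\,D_{uu}\mathcal E_{uv}]_{\theta/(\Gamma\sqrt K)}*X_u .$$
A *pass* consists of one row for every output channel.

**Lemma C.2.**

(a) Given $D$ and $X$, we have $\mathbb E\|Y-\mathcal M(DX)\|^2\le5\theta^2\|X\|^2/\Gamma^2$ and $\mathbb EV\le6\theta^2\|X\|^2/\Gamma^2$.

(b) Given also the $\bar a_r$ and $g$, the value of a row has mean $gY_v$ and mean squared deviation at most $V$.

(c) The $\bar a_r$ involve $O(\mathcal C/\theta^2)$ nonzero integers in expectation. If the gains of a pass are independent of $D$ and satisfy $\mathbb Eg_v^2\le Q$, where $Q\ge1$, the pass involves $O(Q\,\mathcal C/\theta^2)$ nonzero integers in expectation.

*Proof.* (a) The rounding errors are independent and centered. So the first expectation is at most $\sum_{r,u}(\theta/N_r)^2\|P_r*X_u\|^2$. In the same way,
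$$\mathbb E\|z_r\|^2\le\|P_r\|_{\rm op}^2\big(\|Da_r\|^2+\theta^2/N_r^2\big)\|X\|^2\le\chi_r^2\|P_r\|_{\rm op}^2\|X\|^2.$$
Both claims now follow from (7).

(b) The variances again add. The rounding error of each filter entry multiplies a translate of some $X_u$, and each $u$ occurs $K$ times.

(c) Since $J\le32m$, the $\bar a_r$ together, and each pass, involve at most $A$ roundings. The terms $A^{-2}$ in (8) thus sum to at most one. We have $\mathbb E\|Da_r\|^2=1$ and $\mathbb E\chi_r^2\le8$. By (8), the two expected counts are at most
$$1+\sum_r\min\Big\{s,\frac{2N_r^2}{\theta^2}\Big\}\qquad\text{and}\qquad1+\sum_r\min\Big\{o,\frac{16QN_r^2}{\theta^2}\Big\}+\frac{2QK\Gamma^2\|\mathcal E\|^2}{\theta^2}.$$
Apply (7). ∎

### C.3 Error Propagation

**Channel sampling.** Put $D_1=D_{n+1}=I$. For $k<n$, let $\beta_v$ refer to layer $k+1$ and set
$$p_v=\min\Big\{1,\ \frac1{o_k}+\frac{\Gamma_k^2\beta_v^2}{\varepsilon^2F_{k+1}^2}\Big\}.$$
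Independently for each $v$, let $\kappa_v=1/p_v$ with probability $p_v$, and $\kappa_v=0$ otherwise. Put $D_{k+1}=\operatorname{diag}(\sqrt{\kappa_v})$. Then
$$\mathbb E\kappa_v=1,\qquad\kappa_v\le o_k,\qquad\sum_vp_v\le\frac{2\Gamma_k^2}{\varepsilon^2},\qquad\beta_v^2\operatorname{Var}\kappa_v\le\frac{\varepsilon^2F_{k+1}^2}{\Gamma_k^2}.\tag{9}$$
For $k=n$, all $\kappa_v$ equal one.

**The surrogate network.** Put $\bar X^{(1)}=X$. At layer $k$, use Section C.2 with $D=D_k$ and input $\bar X^{(k)}$. Write $Z=Z^{(k+1)}=\phi(Y)$, and write $V_k$ for $V$.

Draw independent levels $l_v\in\{0,\dots,L\}$ with $\Pr[l_v\ge l]=4^{-l}$. For $l=0,\dots,L$, draw a pass with gains $2^l\sqrt{\kappa_v}\,\mathbf 1[l_v\ge l]$. These gains have second moment one. Let $U_{vl}$ be $2^{-l}\phi(\cdot)$ applied to the value of row $v$ in pass $l$, and set
$$\bar X^{(k+1)}_v=U_{v0}+\sum_{l=1}^{l_v}4^l\,(U_{vl}-U_{v,l-1}).$$
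This channel is zero when $\kappa_v=0$.

Given $D_k$, $\bar X^{(k)}$, the $\bar a_r$ and $\kappa_v$, we claim
$$\big\|\mathbb E\bar X_v^{(k+1)}-\sqrt{\kappa_v}Z_v\big\|\le2^{-L}\sqrt{V_k},\qquad\mathbb E\big\|\bar X_v^{(k+1)}-\sqrt{\kappa_v}Z_v\big\|^2\le(1+3L)^2V_k.\tag{10}$$
To see this, imagine that all rows are drawn with gains $2^l\sqrt{\kappa_v}$, independently of $l_v$, and that the unused ones are discarded. ReLU is homogeneous and 1-Lipschitz, so Lemma C.2(b) gives $\mathbb E\|U_{vl}-\sqrt{\kappa_v}Z_v\|^2\le4^{-l}V_k$. The mean of $\bar X_v^{(k+1)}$ telescopes to $\mathbb EU_{vL}$, which proves the first bound. The $l$th correction is present with probability $4^{-l}$, so its root mean square is at most $2^l(2^{-l}+2^{1-l})\sqrt{V_k}=3\sqrt{V_k}$. The triangle inequality proves the second bound.

Put $\Lambda=15$ and $\eta_k=\Lambda\varepsilon/(n\Pi_{k+1})$. Write $\|\cdot\|_{L^2}$ for the root mean square over all randomness of the surrogate.

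**Lemma C.3.** Fix $k\le n$ and an input with $\|X^{(i)}\|\le\Lambda$ for all $i\le k$. Then
$$\|\bar X^{(k)}\|_{L^2}\le2\Lambda,\qquad\big\|\mathcal M^{(k)}(D_k\bar X^{(k)}-X^{(k)})\big\|_{L^2}\le4(k-1)\eta_k,\tag{11}$$
$$\|Z^{(k+1)}-X^{(k+1)}\|_{L^2}\le(4k-3)\eta_k\le8\Lambda\varepsilon,\qquad(1+3L)^2\,\mathbb EV_k\le25\Lambda^2\varepsilon^4/\Gamma_k^2.\tag{12}$$
If $k=n$, then each estimate $\langle w_y,\bar X^{(n+1)}\rangle$ is within $1/4$ of $\mathbb M(X)[y]$ with probability at least $3/4$.

*Proof.* For $k=1$, (11) is trivial. At any layer, (11) implies (12) by Lemma C.2(a). Here we use $2\sqrt5\,\Lambda\theta/\Gamma_k\le\eta_k$, which follows from (6), and $\Pi_{k+1}\ge1/2$.

Assume (12) at a layer $k<n$, and assume $\|X^{(k+1)}\|\le\Lambda$. We prove (11) at layer $k+1$. Since $D_{k+1}$ is independent of $Z$,
$$\|D_{k+1}Z\|_{L^2}=\|Z\|_{L^2}\le\Lambda+8\Lambda\varepsilon.$$
Only sampled channels carry noise, so (9), (10) and (12) give
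$$\mathbb E\|\bar X^{(k+1)}-D_{k+1}Z\|^2\le\sum_vp_v\,(1+3L)^2\,\mathbb EV_k\le50\Lambda^2\varepsilon^2.$$
Thus $\|\bar X^{(k+1)}\|_{L^2}\le\Lambda+16\Lambda\varepsilon\le2\Lambda$.

Next, condition on $D_k$, $\bar X^{(k)}$ and the $\bar a_r$. The errors
$$\mathsf e_v=\sqrt{\kappa_v}\,\bar X_v^{(k+1)}-Z_v=(\kappa_v-1)Z_v+\sqrt{\kappa_v}\big(\bar X^{(k+1)}_v-\sqrt{\kappa_v}Z_v\big)$$
are then independent across $v$. By (10), $\mathbb E\sqrt{\kappa_v}\le1$ and $4^L\ge o_k$,
$$\|\mathbb E\mathsf e\|^2\le V_k,\qquad\mathbb E\|\mathsf e_v\|^2\le2\operatorname{Var}(\kappa_v)\|Z_v\|^2+2(1+3L)^2V_k.$$
Independence, (3) and (9) yield
$$\mathbb E\|\mathcal M^{(k+1)}(\mathsf e)\|^2\le\rho_{k+1}^2V_k+\sum_v\beta_v^2\,\mathbb E\|\mathsf e_v\|^2\le F_{k+1}^2\Big(3(1+3L)^2V_k+\frac{2\varepsilon^2\|Z\|^2}{\Gamma_k^2}\Big).$$
After removing the conditioning, the right side is at most $(F_{k+1}\Lambda/\Gamma_k)^2(75\varepsilon^4+8\varepsilon^2)$. By (6), this is at most $9\eta_{k+1}^2$.

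Finally, $D_{k+1}\bar X^{(k+1)}-X^{(k+1)}=\mathsf e+(Z-X^{(k+1)})$ and $\rho_{k+1}\eta_k=\eta_{k+1}$. The total error is therefore at most $3\eta_{k+1}+(4k-3)\eta_{k+1}=4k\,\eta_{k+1}$. This completes the induction.

At $k=n$ all $\kappa_v$ equal one. The same independence argument gives
$$\mathbb E\langle w_y,\mathsf e\rangle^2\le2(1+3L)^2\,\mathbb EV_n\le\Lambda^2\varepsilon^2.$$
With (12), the score error has root mean square at most $5\Lambda\varepsilon<1/8$. Chebyshev's inequality finishes the proof. ∎

### C.4 Detecting Large Activations

Lemma C.3 requires bounded activations, which we know only on the training set. For each $k<n$ we therefore attach an *alarm* to layer $k$ of the surrogate.

Draw independent uniform variables $u_v\in(0,1)$ and put $g_v^2=\min\{o_k,1/u_v\}$, so that $\mathbb Eg_v^2=1+\ln o_k$. Draw $T$ further passes with these same gains. For each $v$, let $M_v$ be the median over these passes of $\|\phi(\text{value of row }v)\|$. The alarm *sounds* if $\max_vM_v>6$.

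**Lemma C.4.** Suppose $\|X^{(i)}\|\le\Lambda$ for all $i\le k$. The alarm at layer $k$ sounds with probability at most $1/4$ if $\|X^{(k+1)}\|\le1$. It sounds with probability at least $3/4$ if $\|X^{(k+1)}\|>\Lambda$.

*Proof.* By (12) and Markov's inequality, $\|Z-X^{(k+1)}\|\le1$ and $V_k\le1/4$, except with probability $0.02$. On this event, Lemma C.2(b) shows that each pass estimates $g_v\|Z_v\|$ to within one with conditional probability at least $3/4$. So all the medians are within one, except with further probability $o_ke^{-T/8}\le0.01$. Note that the gains are independent of $Z$.

If $\|X^{(k+1)}\|\le1$, then $\|Z\|\le2$. An alarm requires $g_v\|Z_v\|>5$ for some $v$. This has probability at most $\sum_v\|Z_v\|^2/25\le0.16$.

If $\|X^{(k+1)}\|>15$, then $\|Z\|^2>196$. Silence requires $g_v\|Z_v\|\le7$ for every $v$. The channels with $\|Z_v\|^2>49/o_k$ carry squared norm above $147$. Each of them violates this requirement independently with probability $\min\{1,\|Z_v\|^2/49\}$. The probability that none does is at most $e^{-3}<0.05$. ∎

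### C.5 Counting Codes

*Proof (of Theorem 4.5).* Draw $T$ independent copies of the surrogate with its alarms. They define a test that *rejects* a labeled example if any of the following occurs:

- the rescaled input has norm above one;
- the alarm at some layer sounds in a majority of the copies;
- the median scores give the label a margin of at most $1/2$.

Otherwise the test *accepts*.

**Accuracy of the test.** A training example with margin above one has $\|X^{(k)}\|\le1$ for all $k\le n$. By Lemmas C.3 and C.4, it is accepted except with probability $(n+|\mathcal Y|)e^{-T/8}\le1/(100m)$.

Now fix any example with margin at most zero. If its input norm exceeds one, it is rejected. Otherwise, suppose some $\|X^{(k+1)}\|$ with $k<n$ exceeds $\Lambda$. Then Lemma C.4 applies at the first such $k$. If there is no such $k$, Lemma C.3 applies to all scores. In each case the example is rejected except with probability $1/(100m)$.

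**Length of the description.** The test is determined by these integers:

- the exponent used to rescale the input;
- for each layer and copy, the numbers $\Gamma,J,N_r,\chi_r$ and the entries of $2JK\Gamma P_r$;
- the outputs of all calls to $\operatorname{rd}$;
- the level $l_v$ of every channel that has a nonzero row.

A channel whose rows all vanish outputs zero at every level. The gains and the matrices $D_k$ are absorbed into the rounded weights and need not be stored.

Each layer of each copy uses $L+1$ passes with $Q=1$ and at most $T$ passes with $Q=O(\ell)$. We have $L,T,\theta^{-1}=O(\ell)$. By (7) and Lemma C.2(c), the expected number of nonzero integers is $O(\ell^5\sum_k\mathcal C_k)$.

There are $e^{O(\ell)}$ possible positions for these integers, and each integer has magnitude $e^{O(\ell')}$. Indeed, $J$, the gains, the entries of $D_k$, the $\chi_r$ and $\sqrt K\,\Gamma\|\mathcal E\|$ are bounded by polynomials in $A$. The numbers $N_r$, $\Gamma$ and $\Gamma\|P_r\|_{\rm op}$ are $O(1+\Gamma t)$. The input exponent is $O(1+|\ln B_1|)$, for the original $B_1$.

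List the nonzero integers with their positions in a prefix-free code, at a cost of $O(\ell')$ bits each. The decoder depends only on $m$ and the architecture.

**Choice of one test.** By a union bound and Markov's inequality, the following three requirements fail with probabilities at most $1/100$, $1/100$ and $1/2$, respectively:

1. Every training example with margin above one is accepted.
2. The accepted examples with margin at most zero have $\mathcal D$-measure at most $1/m$.
3. The code is at most twice as long as its expected length.

Some test therefore meets all three, and its code has $O(\ell^5\ell'\sum_k\mathcal C_k)$ bits. Let $p$ be its rejection probability under $\mathcal D$ and $\hat p$ its rejection frequency on $S$. Then
$$\hat p\le\hat L_\gamma(\mathbb M),\qquad L_0(\mathbb M)\le p+1/m.\tag{13}$$

**Union bound.** For a fixed codeword of $b$ bits, put $\Delta_b=(b\ln2+\ln(1/\delta))/m$. The multiplicative Chernoff bound gives
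$$\Pr\big[\hat p<p-\sqrt{2p\Delta_b}\big]\le2^{-b}\delta.$$
By Kraft's inequality, with probability at least $1-\delta$ none of these events occurs. Every codeword then satisfies $p\le\hat p+\sqrt{2\hat p\Delta_b}+2\Delta_b$.

This event does not depend on the network, its CP forms or $\gamma$. Combining it with (13) and $1/m\le\Delta$ proves the theorem. ∎

## D Complete Proof of the Lower Bound

Put $\lambda=\sqrt{2\ln(16d^2K)}$ and fix $\Gamma\ge1/t$. We construct one set of $\gtrsim K\Phi$ inputs and another of $\gtrsim\Psi$ inputs. Each is shattered by $\mathcal F(\mu)$ with margin $\gtrsim1/(\lambda\Gamma)$.

The second layer always has amplitude one and output vector $(1,-1)/\sqrt2$. Let $f$ be the image obtained by applying its unit input vector to the hidden activations. Since $\phi(x)-\phi(-x)=x$, the difference of the two scores is $\langle f\rangle/\sqrt2$.

**Lemma D.1 (one component).** With margin $\gtrsim1/\Gamma$, the class shatters a set of $\min\{d,\lfloor\Gamma^2t^2\rfloor\}$ inputs, and also a set of at least $K/3$ inputs.

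*Proof.* The spectrum supplies $(1,t)$. We use a single component with output vector $(1,-1,0,\dots,0)/\sqrt2$, so the hidden preactivations have the form $\pm z/\sqrt2$.

For the first set, put $e=\min\{d,\lfloor\Gamma^2t^2\rfloor\}\ge1$. For $u\le e$, input $u$ holds $\psi_0$ in channel $u$. Given labels $y\in\{\pm1\}^e$, use amplitude $t$, input vector $y/\sqrt e$ and the identity filter. Then $z=t\,y_u\psi_0/\sqrt e$. The second-layer vector $(1,-1)/\sqrt2$ gives $f=z/2$, so the margin is $t/\sqrt{8e}\gtrsim1/\Gamma$.

For the second set, use the inputs $(\psi_\omega+\psi_0/8)/2$ in the first channel, for the chosen frequencies $\omega\ne0$. Take amplitude $t$ and the filter $C[x]$, where $x_0=1$ and $x_\omega\in\{0,1\}$ encodes the label. Then $z=t(x_\omega\psi_\omega+\psi_0/8)/2$.

The second-layer vector $(-1,3)/\sqrt{10}$ gives $f=(|z|-2z)/\sqrt{20}$. The quantity $\langle|z|-2z\rangle$ equals $-t/16$ when $x_\omega=0$ and is at least $t/16$ when $x_\omega=1$. This shatters at least $(K-1)/2$ inputs. The first set is nonempty, and $\max\{1,(K-1)/2\}\ge K/3$. ∎

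The next construction has two CP forms. One will give the filter term of (1) and the other the channel term.

**Lemma D.2 (one kernel, two CP forms).** Let $G,q$ be powers of two and $e$ an integer, with $G\le\min\{e,d/4\}$, $e\le d/2$ and $q\le\lceil K/2\rceil$. Let $\eta>0$, and suppose that $\mu$ supplies at least one of
$$(2Ge,\ \eta\lambda)\qquad\text{and}\qquad(2Gq,\ \eta\lambda\sqrt{e/q}).$$
Then $\mathcal F(\mu)$ shatters at least $Gqe/2$ inputs with margin at least $\eta/8$.

*Proof.* Take Hadamard matrices $\mathsf H$ and $\mathsf H'$ of orders $G$ and $q$, and take $q$ chosen frequencies.

**Inputs.** Use $e$ data channels and $G$ gate channels. The inputs are indexed by triples $(i,\omega,u)$ with $i\le G$ and $u\le e$. Such an input holds $\psi_\omega/\sqrt2$ in data channel $u$ and $\mathsf H_{gi}\psi_\omega/\sqrt{2G}$ in gate channel $g$, for every $g$. Its norm is at most one.

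Given labels $y_{i\omega u}\in\{\pm1\}$, define
$$x_{g\omega u}=G^{-1/2}\sum_i\mathsf H_{gi}\,y_{i\omega u},\qquad x'_{gru}=q^{-1/2}\sum_\omega\mathsf H'_{r\omega}\,x_{g\omega u}.$$
For uniformly random labels, each of these $2Gqe\le2d^2K$ numbers is a sum of independent signs with a unit coefficient vector. By Hoeffding's inequality, all of them lie in $[-\lambda,\lambda]$ for at least three quarters of the labelings. Fix such a labeling.

**Network.** For each $g$, the first layer forms two images:
$$U_g=\eta\sum_uC[x_{g\cdot u}]*(\text{data channel }u),\qquad h_g=\eta\lambda\sqrt G\cdot(\text{gate channel }g).$$
It writes them to four hidden channels through the unit vectors $(1,-1,-1,1)/2$ and $(1,-1,1,-1)/2$, respectively. The preactivations are $\pm(h_g+U_g)/2$ and $\pm(h_g-U_g)/2$. The second-layer vector is $(1,1,-1,-1)/(2\sqrt G)$ on each group of four channels.

On input $(i,\omega,u)$ we have $U_g=\eta\,x_{g\omega u}\psi_\omega/\sqrt2$ and $h_g=\eta\lambda\mathsf H_{gi}\psi_\omega/\sqrt2$. Thus $|U_g|\le|h_g|$ at every pixel, and
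$$f=\frac1{4\sqrt G}\sum_g\big(|h_g+U_g|-|h_g-U_g|\big)=\frac1{2\sqrt G}\sum_g\operatorname{sign}(h_g)\,U_g=\frac{\eta}{2\sqrt2}\,y_{i\omega u}\,|\psi_\omega|.$$
The last step uses the orthogonality of $\mathsf H$. The margin is $\eta\langle|\psi_\omega|\rangle/4\ge\eta/8$.

**First CP form.** The data part has one component for each pair $(g,u)$, of amplitude at most $\eta\lambda$. Split each of the $G$ gate components into $e$ equal pieces. Their amplitude is $\eta\lambda\sqrt G/e\le\eta\lambda$. This gives $2Ge$ components.

**Second CP form.** We have $C[x_{g\cdot u}]=q^{-1/2}\sum_rx'_{gru}\,C[\mathsf H'_{r\cdot}]$. So the data part also has one component for each pair $(g,r)$, of amplitude $\eta\|x'_{gr\cdot}\|/\sqrt q\le\eta\lambda\sqrt{e/q}$. Split each gate component into $q$ equal pieces. Since $G\le e$, these obey the same bound. This gives $2Gq$ components.

Under either hypothesis, the network lies in $\mathcal F(\mu)$. More than half of all labelings are thus realized with margin at least $\eta/8$. By the Sauer–Shelah lemma, these labelings shatter a subset containing at least half of the inputs. ∎

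*Proof (of Theorem 4.8).* Write $\lfloor x\rfloor_2$ for the largest power of two not exceeding $x\ge1$.

**The filter term.** If $\Phi<6$, Lemma D.1 gives $\gtrsim K\Phi$ inputs. Otherwise let $J=\lfloor\Phi/2\rfloor$, so that $3\le J\le R\le d^2$. Set
$$e=\min\{\lfloor J/2\rfloor,\lfloor d/2\rfloor\},\qquad G=\big\lfloor\min\{J/(2e),d/4\}\big\rfloor_2,\qquad q=\big\lfloor\lceil K/2\rceil\big\rfloor_2 .$$
If $e=\lfloor J/2\rfloor$, then $G=1$. Otherwise $G\le d/4\le e$. In both cases $2Ge\le J$ and $Ge\gtrsim J$. By Lemma A.2, the first hypothesis of Lemma D.2 holds with $\eta=1/(\lambda\Gamma)$. We obtain $Gqe/2\gtrsim K\Phi$ inputs.

**The channel term.** If $\Psi<8d$, Lemma D.1 gives at least $\Psi/8$ inputs, because $\Psi\le\Gamma^2t^2$. Otherwise let $J=\lfloor\Psi/(4d)\rfloor\ge2$. Since $\Psi\le2dR$, we have $J\le dK/2$.

Testing $j=J$ in the definition of $\Psi$ gives $\frac K{K+J}\Gamma^2\xi_J^2\ge2Jd$. Therefore
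$$\frac{\xi_J}{2J}\ge\frac1\Gamma\sqrt{\frac d{2\min\{J,K\}}}.\tag{14}$$
Set
$$e=\lfloor d/2\rfloor,\qquad q=\big\lfloor\min\{J/2,\lceil K/2\rceil\}\big\rfloor_2,\qquad G=\big\lfloor\min\{J/(2q),d/4\}\big\rfloor_2,\qquad\eta=\frac1{2\lambda\Gamma}.$$
Then $q\ge\min\{J,K\}/4$, so (14) gives $\eta\lambda\sqrt{e/q}\le\xi_J/(2J)$. Also $2Gq\le J$ and $G\le e$. By Lemma A.2, the second hypothesis of Lemma D.2 holds. Since $qd\ge J/2$, we have $Gq\ge J/16$. We obtain $Gqe/2\gtrsim Jd\gtrsim\Psi$ inputs.

**Conclusion.** The larger of the two sets has $N\gtrsim\mathcal C(\mu,\Gamma)$ points, shattered with margin above $c_1/(\lambda\Gamma)$ for an absolute constant $c_1\le1$. Given $\gamma\le c_1t/\lambda$, choose $\Gamma=c_1/(\lambda\gamma)\ge1/t$. By (4), $N\gtrsim\mathcal C(\mu,1/\gamma)/\lambda^2$.

The last claim is trivial for $N=1$. For $N\ge2$, let $p=\min\{1,(N-1)/(4m)\}$. Give mass $p/(N-1)$ to each of $N-1$ of the inputs and the remaining mass to the last input. Label all of them positive.

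The expected number of draws among the first $N-1$ inputs is at most $(N-1)/4$. With probability at least $1/2$, at least half of those inputs are therefore absent from $S$. Choose a network that labels the observed inputs positive and the absent ones negative, with margin above $\gamma$. It has $\hat L_\gamma=0$ and $L_0\ge p/2$. ∎
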